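# HIP-Probe: Process Noise Reduces Preference-based Reinforcement Learning to Single-Step Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Preference-based Reinforcement Learning (PbRL) in continuous domains depend on the complexity of the preference function over whole trajectories. For nonlinear rewards, this can be exponentially larger than the complexity of a single step. We show that nondegenerate process noise removes this gap. We propose HIP-Probe, an algorithm with hallucinated inputs whose regret depends on the reward class only through its single-step eluder dimension $D$ and its covering number. Let $N$ measure the gain of the system relative to its noise. Up to horizon and log-covering factors, learning the preferences over $K$ episodes costs $ND$ with exact comparisons and $N\sqrt{DK}$ with noisy ones. We prove lower bounds that match both rates up to logarithmic factors, even for known linear-Gaussian dynamics.

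## 1. Introduction

PbRL replaces a hand-designed reward with comparisons between trajectories (Christiano et al., 2017). The learner usually fits a model of the reward at each step. A comparison, however, only constrains sums of $H$ values of this model, and errors at different steps can cancel.

For continuous systems, Zhang & Ramponi (2023, Theorem 4.2) state for their algorithm HIP-RL the bound

$$\mathrm{Reg}(K)\le \mathcal O\Big(L_1H^{3/2}\sqrt{KI^f_K}+\alpha_K\sqrt{KI^g_K}\Big).\tag{1}$$

The first term is the cost of learning the dynamics, and $L_1$ is exponential in $H$. In the second term, $\alpha_K$ is the confidence multiplier of a calibrated preference model, and $I_K^g$ is the largest sum of its predictive variances over $K$ pairs of *trajectories*. Even for a reward given by one leaky-ReLU unit, this term is linear in $K$ until $K$ is exponential in the dimension (Proposition 4.3). In general MDPs, some such loss is unavoidable: Chen et al. (2025) prove an exponential separation between trajectory feedback and per-step feedback.

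Our starting point is that process noise makes cancellations detectable. Two partial trajectories that end close to each other have overlapping distributions of continuations. If a reward model predicts both returns correctly, its errors on the two partial trajectories must therefore agree.

**Contributions**

1. We propose HIP-Probe, which replaces the second term of (1) with $\tilde{\mathcal O}(H^3ND\ell)$, where $\ell$ is a log-covering number (Theorem 4.1). The feedback is that of HIP-RL: one exact comparison per episode, against a stored trajectory. The complexity is that of a single step, and the factor $\sqrt K$ disappears.
2. For noisy comparisons, including Bradley–Terry labels, we obtain $\tilde{\mathcal O}(\kappa H^2N\sqrt{KD\ell})$, where $\kappa$ is the noise level of the labels.
3. We show that the dependence on $K$, $N$, $D$ and $\kappa$ is optimal up to logarithmic factors (Theorem 5.1).

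Compared with (1), we require a convex action set and nondegenerate noise, and a bounded reward class takes the place of the calibrated preference model. Our results are statistical: optimistic planning is treated as an oracle.

### 1.1. Related Work

**Preference-based RL** Chen et al. (2022) and Wang et al. (2023) allow general reward classes and obtain $\sqrt K$ regret in terms of a trajectory-level eluder dimension. Wang et al. (2023) also obtain single-step complexity when the evaluator compares individual state-action pairs. We obtain it from comparisons of whole trajectories. Nabail et al. (2026) and Pavlovic et al. (2026) study kernel rewards, whose linear structure is preserved by summation. Our gain concerns classes without such structure.

**Trajectory Feedback** Jia et al. (2025) and Ren & Xie (2026) give offline guarantees under coverage assumptions. The closest online result is that of Chen et al. (2025), whose sample complexity is proportional to the coverability coefficient. This coefficient is infinite when deterministic policies can choose among a continuum of first actions. We use no coverage assumption.

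**Model-Based RL** Hallucinated inputs are due to Curi et al. (2020). Kakade et al. (2020) and Sukhija et al. (2025) give sharper constants for learning the dynamics. Our treatment of that term follows these works, and we claim no novelty for it.

**Techniques** We take optimism relative to an anchor trajectory from Wang et al. (2023), and switching to a reference policy within an episode from Chen et al. (2025). Jia et al. (2025) use the Markov property to control cancellations in returns. Our chaining argument draws on canonical paths (Jerrum & Sinclair, 1989) and on the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

## 2. Preliminaries

The state space is $\mathbb R^p$, and the action set $\mathcal A\subset\mathbb R^q$ is convex with diameter $A$. Episodes have length $H\ge2$ and start from a fixed state. Writing $z_t=(s_t,a_t)$, the dynamics are

$$s_{t+1}=f(z_t)+\omega_t,$$

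where $f$ is unknown and the $\omega_t$ are i.i.d. with a known law. We assume throughout that the objects involved are measurable and that the optima used by the algorithm are attained.

**Assumption 2.1** (Lipschitz Continuity)**.** The map $f$ is $L_f$-Lipschitz. The class $\Pi$ consists of deterministic Markov policies $\pi=(\pi_t)$ that are $L_\pi$-Lipschitz.

**Assumption 2.2** (Nondegenerate Noise)**.** The noise has a density and is distributed as $T(\xi)$, where $\xi\sim\mathcal N(0,I_p)$ and $T$ is $\sigma$-Lipschitz.

Examples are nonsingular Gaussian noise and uniform noise on a box. Translation is continuous in $L^1$, so there is $\rho>0$ such that

$$\mathrm{TV}(\omega,\omega+x)\le\tfrac12\quad\text{whenever }\|x\|\le\rho .\tag{2}$$

For $\mathcal N(0,\sigma^2I)$ one can take $\rho=\sigma$.

**Assumption 2.3** (Reward Class)**.** The latent reward $r=(r_0,\dots,r_{H-1})$ belongs to a known class $\mathcal R$ of rewards with values in $[0,1]$.

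**Trajectory Preference** For $u\in\mathcal R$ and $\tau=(z_0,\dots,z_{H-1})$, let $R(\tau;u)=\sum_tu_t(z_t)$ and $g(\tau,\tau';u)=R(\tau;u)-R(\tau';u)$. After each episode, the learner may compare the new trajectory $\tau$ with one stored trajectory $\tau'$. We consider two kinds of answer.

- *Exact feedback*, as in HIP-RL: $y=g(\tau,\tau';r)$.
- *Noisy feedback*: $y=\varphi(g(\tau,\tau';r))+\zeta$. Here $\zeta$ is conditionally centered and $\kappa$-sub-Gaussian, and the known link satisfies $1\le\varphi'\le\kappa$ on $[-H,H]$.

A Bradley–Terry label has the second form after multiplication by $\kappa$, the inverse of the smallest slope of the logistic function on $[-H,H]$.

**Objective** Let $J(\pi;f,u)$ be the expected return, and let $\pi^*$ maximize $J(\cdot;f,r)$ over $\Pi$. The regret $\mathrm{Reg}(K)$ is the sum of $J(\pi^*;f,r)-J(\pi;f,r)$ over the policies $\pi$ executed in the first $K$ episodes. Exploratory episodes are included.

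### 2.1. Hallucinated Inputs

Let $\boldsymbol\mu_k$ and $\boldsymbol\sigma_k$ be the mean and standard deviation of a dynamics model trained on $k$ trajectories.

**Assumption 2.4** (Calibrated Dynamics Model)**.** For a nondecreasing sequence $\beta_k$, with probability at least $1-\delta$, we have $|f-\boldsymbol\mu_k|\le\beta_k\boldsymbol\sigma_k$ everywhere, element-wise, for all $k$.

Let $\mathcal F$ be any known set of maps containing $f$. The plausible dynamics at round $k$ are

$$\mathcal F_k=\{\tilde f\in\mathcal F:\ \tilde f=\boldsymbol\mu_{k-1}+\beta_{k-1}\boldsymbol\sigma_{k-1}\eta\ \text{ for some }\eta(\cdot)\in[-1,1]^p\}.$$

Let $L_V$ bound the Lipschitz constant of $x\mapsto\mathbb E\,V_t(x+\omega)$ for $t\ge1$. Here $V_t$ ranges over the value functions of policies in $\Pi$, under dynamics in $\mathcal F$ and rewards in $\mathcal R$. Put $L_c=L_f\sqrt{1+L_\pi^2}$.

If $\mathcal F$ consists of $L_f$-Lipschitz maps and the rewards are $L_g$-Lipschitz, then $L_V\le L_g\sqrt{1+L_\pi^2}\sum_{j<H}L_c^j$. For noise $\mathcal N(0,\sigma^2I)$, we have $L_V\le H/\sigma$ with no restriction on $\mathcal F$ or $\mathcal R$.

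## 3. HIP-Probe: Hallucinated Inputs with Probes

**Probes** Fix an action $a^\circ$, and let $\pi^\circ$ always play it. Write $\pi^\lambda=(1-\lambda)a^\circ+\lambda\pi$. A *probe* of $\pi$ is one episode generated as follows.

1. Draw $h$ uniformly from $\{0,\dots,H-2\}$.
2. Independently, let $\lambda$ be $0$, $1$, or uniform on $[0,1]$, each with probability $1/3$.
3. Follow $\pi^\lambda$ at steps $0,\dots,h$ and $\pi^\circ$ afterwards.

The executed policy is again deterministic and $L_\pi$-Lipschitz, although it need not belong to $\Pi$.

**Reward Function Learning** Fix $\epsilon\in(0,1]$. Let $\mathcal C\subset\mathcal R$ be a smallest $\epsilon/(H^2K)$-cover of $\mathcal R$ in the supremum norm, and set

$$\ell=\log\big(8HK|\mathcal C|/(\epsilon\delta)\big).$$

With exact feedback, $\mathcal R_k$ contains the rewards that agree with all answers received before round $k$. With noisy feedback, let $(\tau_j,\tau_j')$, $j<k$, be the compared pairs and let $u^{\rm LS}$ be a least-squares fit to the answers. For a large universal constant $C_1$, we set

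$$\mathcal R_k=\Big\{u\in\mathcal R:\sum_{j<k}\big[\varphi(g(\tau_j,\tau_j';u))-\varphi(g(\tau_j,\tau'_j;u^{\rm LS}))\big]^2\le C_1\kappa^2\ell\Big\}.$$

**Algorithm 1** HIP-Probe

Execute $\pi^\circ$ once to obtain the anchor $\tau_0$. For rounds $k=1,2,\dots$:

1. Choose $(\pi_k,\hat f_k,\hat r_k)$ to maximize $J(\pi;\tilde f,u)-R(\tau_0;u)$ over $\Pi\times\mathcal F_k\times\mathcal R_k$.
2. Execute $\pi_k$, observe $\tau_k$, and add $\tau_k$ to the data of the dynamics model.
3. *With exact feedback:* compare $\tau_k$ with $\tau_0$. If the answer differs from $g(\tau_k,\tau_0;\hat r_k)$ by more than $2H\epsilon$, run a probe of $\pi_k$ and compare it with $\tau_0$.
4. *With noisy feedback and block length $m$:* by a fair coin, compare $\tau_k$ with $\tau_0$ or with the latest probe ($\tau_0$ if there is none). If $m$ divides $k$, run and store a probe of a policy drawn uniformly from $\pi_{k-m+1},\dots,\pi_k$.

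A probe may cost regret $H$, so probes must be rare. In the noisy case, reusing a stored probe as a comparator averages out the label noise without executing the probe again.

## 4. Theoretical Guarantees

**Transition Function and Reward Function Complexity** As in (1), let

$$I_K^f=\sup_{\tau_1,\dots,\tau_K}\sum_{k=1}^K\sum_{z\in\tau_k}\|\boldsymbol\sigma_{k-1}(z)\|^2 .$$

A sequence $(z^i,\phi_i)$ of points and functions is *$\gamma$-eluding* if, for every $i$,

$$|\phi_i(z^i)|>\gamma\quad\text{and}\quad\sum_{j<i}\phi_i(z^j)^2\le\gamma^2 .$$

The eluder dimension $\dim(\Phi,\epsilon)$ is the largest length of such a sequence with $\phi_i\in\Phi$ and $\gamma\ge\epsilon$ (Russo & Van Roy, 2013). Comparisons do not see additive constants. As in Wang et al. (2023), we therefore include offsets in the *single-step dimension*

$$D_\epsilon=\max_t\ \sup_{r\in\mathcal R}\ \dim\big(\{u_t-r_t-c:\ u\in\mathcal R,\ c\in\mathbb R\},\epsilon\big).$$

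**Gain-to-Noise Ratio** Let $x_h(\lambda,\omega)$ be the value of $f(z_h)$ when $\pi^\lambda$ is run with the noise sequence $\omega$. The gain $G$ is the smallest constant such that

$$\|x_h(\lambda,\omega)-x_h(\lambda',\omega')\|\le G\big(A|\lambda-\lambda'|+\max_t\|\omega_t-\omega'_t\|\big)\tag{3}$$

for all $\pi\in\Pi$ and $h\le H-2$. We define

$$N=1+\Big\lceil \frac{G}{\rho}\Big(A+4\sigma\sqrt{p+\log(HK)}\Big)\Big\rceil .$$

Induction on $h$ gives $G\le\sum_{j=1}^{H-1}L_c^j$, a factor of the kind already present in $L_1$. If the closed-loop maps of all $\pi^\lambda$ are nonexpansive, then $G\le H\max\{1,L_f\}$. In that case $N$ is polynomial in all parameters, including the dimension.

**Theorem 4.1.** *Under Assumptions 2.1–2.4, for any $K\ge1$ and $\delta\in(0,\frac12)$, with probability at least $1-2\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}(K)\le\mathcal O\Big(L_V\beta_K\sqrt{HKI_K^f\log(1/\delta)}+\epsilon HK+P_K\Big),$$

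*where $\mathcal O$ hides a universal constant and*

$$P_K=\begin{cases}H^3ND_\epsilon\ell&\text{with exact feedback,}\\[2pt] \kappa H^2N\sqrt{KD_\epsilon\ell}&\text{with noisy feedback and }m=\big\lceil\sqrt{K/(H^2N^2D_\epsilon\ell)}\big\rceil .\end{cases}$$

Take $\epsilon=1/K$. If $D_\epsilon$ and $\ell$ are polylogarithmic in $K$, then so is the entire cost of exact preference feedback. In this case the algorithm does not need to know $N$ or $D_\epsilon$. The full proof is in Appendix A.

*Proof sketch.* By optimism, it suffices to count the rounds in which $\hat r_k$ mispredicts $g(\tau_k,\tau_0;r)$. Consider a reward that fits the data, and let $S_h$ be its error accumulated up to step $h$. By (2), $S_h$ is nearly equal on two typical prefixes whose next-state means are within $\rho$ of each other.

Rotating the noise joins two independent prefixes of one policy by $N$ such links. Hence $S_h$ is nearly constant under that policy. Varying $\lambda$ joins the policy to $\pi^\circ$, so the constant is the same for most probed policies. The increments $S_h-S_{h-1}$ are single-step errors. The reward therefore fits most of the probed rounds step by step, up to offsets, and $D_\epsilon$ limits how often such a reward can be wrong. □

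**Nonlinear Reward Models** The offsets can be removed from the definition of the dimension at the price of a $\sqrt K$ rate. The next two statements are proved in Appendix B.

**Corollary 4.2.** *Let $D^0=1+\max_t\dim(\{u_t-u'_t:u,u'\in\mathcal R\},\frac1{2K})$, and evaluate $\ell$ at $\epsilon=1/K$. With exact feedback and a suitable $\epsilon$, the term $\epsilon HK+P_K$ in Theorem 4.1 can be replaced by $H^2(D^0)^{3/4}\sqrt{NK\ell}$.*

For example, let $(v,v_0)$ be a known feature map onto the product of the unit ball of $\mathbb R^d$ and $[-1,1]$. Consider the rewards

$$r^\theta(z)=\tfrac12+\tfrac18\chi\big(\langle\theta,v(z)\rangle+v_0(z)\big),\qquad\chi(x)=x+\max\{x,0\},\quad\|\theta\|=1.\tag{4}$$

This class is generalized linear, so $D^0$ and $\ell$ are $\tilde{\mathcal O}(d)$ (Russo & Van Roy, 2013). Corollary 4.2 bounds the cost of the preferences by $\tilde{\mathcal O}(H^2d^{5/4}\sqrt{NK})$. Trajectory-level bounds are vacuous here for exponentially long.

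**Proposition 4.3.** *There is a universal $c>0$ such that the following holds for the class (4) whenever $K+1\le e^{cd}$. The differences of its preference functions have eluder dimension at least $K$ at scale $1/32$. Moreover, every deterministic preference model that is calibrated for all $\theta$ and all sequences of exact comparisons, with nondecreasing multipliers $\alpha_k$, has $\alpha_K\sqrt{KI_K^g}\ge K/32$.*

**Arbitrary Noise** The argument given for (1) sums uncertainties along trajectories of $\pi^*$, which the learner does not collect, and we do not rely on it. Lemma A.2 recovers a bound of that form without Assumption 2.2. To see this, omit the probes, compare each $\tau_k$ with $\tau_0$, and let $\mathcal R_k$ contain the rewards whose preferences lie in the calibrated band. By Cauchy–Schwarz, the sum in that lemma is then at most $2\alpha_K\sqrt{KI_K^g}$.

## 5. Lower Bounds

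**Theorem 5.1.** *There are universal constants $C_0,c>0$ with the following property. Let $d,K\ge1$, $H\ge3$, $\kappa\ge1$ and $L\ge2$, with $\Lambda:=L^{H-2}\ge C_0$. Set $n=\lceil C_0\log(dK\Lambda)\rceil$.*

*For each feedback model, there are a known linear system with standard Gaussian noise and $L_f=L$, and a finite reward class, that satisfy Assumptions 2.1–2.4 and have*

$$N=\mathcal O(\Lambda n),\qquad D_\epsilon=\mathcal O\big(dn\log(2/\epsilon)\big),\qquad\log|\mathcal R|=\mathcal O(n).$$

*On this instance, every algorithm has, for some $r\in\mathcal R$,*

$$\mathbb E\,\mathrm{Reg}(K)\ge\begin{cases}c\min\{K,\lfloor d\Lambda/(40n)\rfloor\}&\text{with exact feedback,}\\[2pt] c\min\{K,\kappa\Lambda\sqrt{dK}\}&\text{with noisy feedback.}\end{cases}$$

The proof is in Appendix C. Since $H=\mathcal O(n)$ on these instances, both cases of Theorem 4.1 are tight on them up to powers of $n$.

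Taking $L=2$ shows that an unstable system can force a preference cost that is exponential in $H$. Taking $H=3$ and dividing the second state block of the construction by $L$ gives a 1-Lipschitz system with noise of size $1/L$ in that block. Thus the dependence on $\rho$ is also necessary.

## 6. Conclusion and Future Work

In continuous systems with nondegenerate noise, trajectory preferences can be learned at the complexity of a single-step reward. The additional cost is linear in the gain-to-noise ratio, and this is optimal up to logarithms. We did not optimize the powers of $H$. Efficient implementations, and noise that reaches some state coordinates only after several steps, are left for future work.

## References

Chen, F., Jia, Z., Rakhlin, A., and Xie, T. Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268, 2025.

Chen, X., Zhong, H., Yang, Z., Wang, Z., and Wang, L. Human-in-the-loop: Provably efficient preference-based reinforcement learning with general function approximation. *ICML*, 2022.

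Christiano, P. F., et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.

Curi, S., Berkenkamp, F., and Krause, A. Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS*, 2020.

Jerrum, M. and Sinclair, A. Approximating the permanent. *SIAM Journal on Computing*, 1989.

Jia, Z., Rakhlin, A., and Xie, T. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.

Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.

Nabail, M., Cheng, L. K., Wang, J., and Rhinehart, N. UBP2: Uncertainty-balanced preference planning for efficient preference-based reinforcement learning. arXiv:2606.19328, 2026.

Pavlovic, N., Vakili, S., and Zhao, Q. Learning kernel-based MDPs from episodic preferential feedback. arXiv:2605.23650, 2026.

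Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Springer, 1986.

Ren, X. and Xie, T. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

Sukhija, B., et al. SOMBRL: Scalable and optimistic model-based RL. arXiv:2511.20066, 2025.

Wang, Y., Liu, Q., and Jin, C. Is RLHF more difficult than standard RL? A theoretical perspective. *NeurIPS*, 2023.

Zhang, C. B. C. and Ramponi, G. HIP-RL: Hallucinated inputs for preference-based reinforcement learning in continuous domains. *ICML Workshop on The Many Facets of Preference Learning*, 2023.

## A. Proof of Theorem 4.1

Throughout, $C$ denotes a universal constant that may change from line to line. We analyze $K$ complete rounds, which contain the first $K$ episodes. Let $M$ be the number of probes in these rounds. For $u\in\mathcal R$, define

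$$F_u(\tau)=g(\tau,\tau_0;u)-g(\tau,\tau_0;r)\in[-2H,2H].$$

**Lemma A.1.** *Let $X_j\in[0,1]$ be adapted, with conditional means $\bar X_j$ given the past. Each of the following holds for all $k$ simultaneously with probability at least $1-\delta'$:*

$$\sum_{j\le k}\bar X_j\le2\sum_{j\le k}X_j+2\log\frac1{\delta'},\qquad\sum_{j\le k}X_j\le2\sum_{j\le k}\bar X_j+\log\frac1{\delta'}.$$

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp\sum_j(\bar X_j/2-X_j)$ and $\exp\sum_j(X_j-2\bar X_j)$ are supermartingales. Apply Ville's inequality. □

**Lemma A.2.** *With probability at least $1-3\delta/2$, if $r\in\mathcal R_k$ for all $k\le K$, then*

$$\mathrm{Reg}(K)\le CL_V\beta_K\sqrt{HKI^f_K\log(1/\delta)}+2\sum_{k=1}^K|F_{\hat r_k}(\tau_k)|+HM+CH\log(1/\delta).$$

*Proof.* Let $\mathrm{reg}(k)\ge0$ be the regret of $\pi_k$. Then $\mathrm{Reg}(K)\le H+HM+\sum_{k\le K}\mathrm{reg}(k)$. Let $\mathbb E_k$ condition on the history before $\pi_k$ is executed. On the calibration event, $(\pi^*,f,r)$ is feasible in step 1, so

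$$\mathrm{reg}(k)\le J(\pi_k;\hat f_k,\hat r_k)-J(\pi_k;f,\hat r_k)+\mathbb E_kF_{\hat r_k}(\tau_k).$$

Let $V_t$ be the value function of $\pi_k$ under $(\hat f_k,\hat r_k)$, with $V_H=0$, and let $W_t(x)=\mathbb E\,V_t(x+\omega)$. Telescoping along $\tau_k=(z_{t,k})_t$, the difference of the two returns equals

$$\mathbb E_k\sum_t\big[W_{t+1}(\hat f_k(z_{t,k}))-W_{t+1}(f(z_{t,k}))\big]\le2L_V\beta_K\,\mathbb E_k\sum_t\|\boldsymbol\sigma_{k-1}(z_{t,k})\|.$$

This vanishes if $I_K^f=0$. Otherwise, the variables $\sum_t\|\boldsymbol\sigma_{k-1}(z_{t,k})\|^2/I_K^f$ sum over $k$ to at most one. By Lemma A.1, their conditional means sum to at most $C\log(1/\delta)$. Cauchy–Schwarz gives the first term of the claim. Finally, apply Lemma A.1 to $|F_{\hat r_k}(\tau_k)|/(2H)$. Both applications use $\delta'=\delta/4$. □

### A.1. From Returns to Partial Sums

Let $b=1$ for exact feedback and $b=2$ for noisy feedback. Fix $u\in\mathcal R$ and a scale $\gamma>0$. The function $w(x)=\min\{|x|/\gamma,1\}$ is subadditive. Hence $\|X\|_w=(\mathbb E\,w(X)^b)^{1/b}$ satisfies the triangle inequality. Define

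$$S_h=\sum_{t\le h}(u_t-r_t)(z_t),\qquad\mathcal E(\pi)=\mathbb E_\pi\,w(F_u)^b,\qquad\mathcal P(\pi)=\mathbb E_{\text{probe of }\pi}\,w(F_u)^b .$$

The anchor is held fixed in these expectations. Call two prefixes $(z_0,\dots,z_h)$ and $(z_0',\dots,z_h')$ *linked* if $\|f(z_h)-f(z_h')\|\le\rho$.

**Lemma A.3.** *Fix $0\le h\le H-2$ and a Markov policy for the steps after $h$. Let $e(x)$ be the expectation of $w(F_u)^b$ when the prefix $x$ is continued with this policy. If consecutive prefixes in $x^0,\dots,x^n$ are linked, then*

$$w\big(S_h(x^0)-S_h(x^n)\big)^b\le8n^{b-1}\sum_{j=0}^ne(x^j).$$

*Proof.* Let $x,x'$ be linked. By (2), their continuations can be coupled to coincide from $s_{h+1}$ onwards with probability at least $1/2$. On this event, the completed trajectories satisfy $F_u(\tau)-F_u(\tau')=S_h(x)-S_h(x')$. Therefore

$$\tfrac12\,w(S_h(x)-S_h(x'))^b\le2^{b-1}\big(e(x)+e(x')\big).$$

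Sum over the $n$ links, using subadditivity and $(\sum_{j=1}^ny_j)^b\le n^{b-1}\sum_jy_j^b$. □

For $0\le h\le H-2$, let $\nu_h^\pi$ be the smallest minimizer of $\nu\mapsto\mathbb E_\pi w(S_h-\nu)^b$ over $[-H,H]$. For every policy, set $S_{-1}=\nu^\pi_{-1}=0$ and $\nu^\pi_{H-1}=S_{H-1}(\tau_0)$. Write $\nu_h^\circ$ for $\nu_h^{\pi^\circ}$.

**Lemma A.4.** *For all $\pi\in\Pi$ and $-1\le h\le H-1$,*

$$\mathbb E_\pi\,w(S_h-\nu_h^\pi)^b\le16N^b\mathcal E(\pi)+1/K,\tag{5}$$

$$w(\nu_h^\pi-\nu_h^\circ)^b\le C\big(N^b\mathcal E(\pi)+HN^b\mathcal P(\pi)+1/K\big).\tag{6}$$

*Proof.* The cases $h=-1$ and $h=H-1$ are immediate, since $S_{H-1}-\nu_{H-1}^\pi=F_u$. Let $0\le h\le H-2$.

*Rotating the noise.* Take independent standard Gaussian vectors $\xi_t,\xi'_t$. Let $0=\vartheta_0<\dots<\vartheta_N$ divide a right angle into $N$ equal parts. Let $x^j$ be the prefix generated by $\pi$ with noise

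$$\omega_t^j=T(\xi_t\cos\vartheta_j+\xi'_t\sin\vartheta_j).$$

Each $x^j$ has the law of a prefix of $\pi$, and $x^0$ and $x^N$ are independent.

By Gaussian concentration and a union bound, with probability at least $1-1/K$ we have $\|(\xi_t,\xi_t')\|\le2\sqrt{p+\log(HK)}$ for all $t$. On this event,

$$\|\omega^j_t-\omega_t^{j-1}\|\le4\sigma\sqrt{p+\log(HK)}/N,$$

so consecutive prefixes are linked by (3). Lemma A.3, with continuation $\pi$, gives

$$\mathbb E\,w(S_h(x^0)-S_h(x^N))^b\le8N^{b-1}(N+1)\mathcal E(\pi)+1/K.$$

Conditioning on $x^N$ and using the minimality of $\nu_h^\pi$ proves (5).

*Interpolating the policy.* Let $U$ be uniform on $[0,1]$. Set $\lambda_0=0$, $\lambda_{N+1}=1$, and $\lambda_j=(j-1+U)/N$ for $1\le j\le N$. Now let $x^j$ be the prefix of $\pi^{\lambda_j}$, with one common noise sequence independent of $U$. Consecutive prefixes are linked by (3).

Use the continuation $\pi^\circ$, and let $\bar e(\lambda)$ be the mean of $e$ over prefixes of $\pi^\lambda$. By the definition of a probe,

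$$\mathbb E\sum_je(x^j)=\bar e(0)+\bar e(1)+N\int_0^1\bar e(\lambda)\,d\lambda\le3NH\,\mathcal P(\pi).$$

Write $S^\circ=S_h(x^0)$ and $S^\pi=S_h(x^{N+1})$. Lemma A.3 gives $\|S^\circ-S^\pi\|_w^b\le48HN^b\mathcal P(\pi)$. By the minimality of $\nu_h^\circ$,

$$\begin{aligned}w(\nu_h^\pi-\nu_h^\circ)&\le\|S^\circ-\nu_h^\pi\|_w+\|S^\circ-\nu_h^\circ\|_w\le2\|S^\circ-\nu_h^\pi\|_w\\&\le2\|S^\circ-S^\pi\|_w+2\|S^\pi-\nu_h^\pi\|_w .\end{aligned}$$

Together with (5), this proves (6). □

### A.2. Counting Prediction Errors

With exact feedback, let $\mathcal J$ be the set of rounds containing a probe. We use only the scale $\gamma=\epsilon$ and put $B_\gamma=\ell$.

With noisy feedback, let $\mathcal J=\{1,\dots,K\}$. We use the scales $\gamma=2^i\gamma_0\le1$, $i\ge0$, for a deterministic $\gamma_0\in[\epsilon,1]$ chosen below, and put $B_\gamma=(\kappa^2/\gamma^2+m)\ell$.

Let $u^k\in\mathcal C$ be a nearest point to $\hat r_k$. Then $|F_{u^k}-F_{\hat r_k}|\le\epsilon/K$ everywhere. Below, Lemma A.1 is always applied with a union bound over $u\in\mathcal C$, the scales and the steps. Its logarithmic terms are then at most $C\ell$, and its conclusions may be evaluated at $u=u^k$.

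**Lemma A.5.** *With probability at least $1-\delta/4$, for all $k\le K$ and all scales, $r\in\mathcal R_k$ and the reward $u=u^k$ satisfies*

$$\sum_{j<k}\mathcal E(\pi_j)+\sum_{j<k,\ j\in\mathcal J}\mathcal P(\pi_j)\le CB_\gamma .$$

*Proof. Exact feedback.* Clearly $r\in\mathcal R_k$. At most $2K$ trajectories are compared with $\tau_0$ before round $k$, and $F_{\hat r_k}$ vanishes on all of them. Hence the values of $w(F_{u^k})$ on them sum to at most $2$. For fixed $u$, the conditional mean of $w(F_u)$ is $\mathcal E(\pi_j)$ on a planned episode and $\mathcal P(\pi_j)$ on a probe. Lemma A.1 gives the claim.

*Noisy feedback.* We use Proposition 2 of Russo & Van Roy (2013). Consider a realizable regression class with range of length $B$ and an $\alpha$-cover of size $\mathcal N$, under $\kappa$-sub-Gaussian noise. The proposition states that, with probability at least $1-2\delta'$ and for all $k$, the sum of squared differences between the least-squares fit and the truth on the past inputs is at most

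$$8\kappa^2\log(\mathcal N/\delta')+2\alpha k\big(8B+\sqrt{8\kappa^2\log(4k^2/\delta')}\big).$$

Here $B\le2H\kappa$, $\alpha=2\kappa\epsilon/(HK)$ and $\mathcal N=|\mathcal C|$. With $\delta'=\delta/16$ and $k\le K$, the bound is at most $C_1\kappa^2\ell$. Thus $r\in\mathcal R_k$.

Let $X_j=w(F_u(\tau_j)-F_u(\tau_j'))^2$. For $u=u^k$, the triangle inequality and $\varphi'\ge1$ give $\sum_{j<k}X_j\le C\kappa^2\ell/\gamma^2$. Since $\gamma\le1\le\kappa$, Lemma A.1 gives the same bound for $\sum_{j<k}\bar X_j$. If $\tilde\tau$ is the latest probe at round $j$, then

$$\bar X_j=\tfrac12\mathcal E(\pi_j)+\tfrac12\mathbb E_{\pi_j}w(F_u-F_u(\tilde\tau))^2\ge\max\big\{\tfrac12\mathcal E(\pi_j),\ \tfrac14w(F_u(\tilde\tau))^2\big\}.$$

This bounds $\sum_{j<k}\mathcal E(\pi_j)$.

Group the rounds into blocks of length $m$, and let $k$ lie in block $i_k$. The probe $\tilde\tau_i$ that ends block $i$ is the latest probe throughout block $i+1$. Therefore

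$$m\sum_{i\le i_k-2}w(F_u(\tilde\tau_i))^2\le C\kappa^2\ell/\gamma^2 .$$

The conditional mean of $w(F_u(\tilde\tau_i))^2$ is the average of $\mathcal P(\pi_j)$ over block $i$. By Lemma A.1, the sum of $\mathcal P(\pi_j)$ over the blocks $i\le i_k-2$ is at most $CB_\gamma$. Fewer than $2m$ rounds $j<k$ remain, and each contributes at most one. □

The next lemma is a truncated form of the counting argument of Russo & Van Roy (2013).

**Lemma A.6.** *Let $b\in\{1,2\}$. Suppose that $\phi_i\in\Phi$, $|\phi_i(z^i)|>\gamma$ and $\sum_{j<i}w(\phi_i(z^j))^b\le B$ for all $i\le n$. Then $n\le(B+1)\dim(\Phi,\gamma)$.*

*Proof.* Distribute the indices, in order, among $\lfloor B\rfloor+1$ groups. When $i$ arrives, some group satisfies $\sum_jw(\phi_i(z^j))^b<1$, and we place $i$ there. No term of this sum is truncated, so $\sum_j\phi_i(z^j)^2<\gamma^2$ over that group. Every group is therefore $\gamma$-eluding. □

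**Lemma A.7.** *With probability at least $1-\delta/2$, the event of Lemma A.5 holds and, at every scale,*

$$\#\{k\in\mathcal J:|F_{\hat r_k}(\tau_k)|>2H\gamma\}\le CH^2N^bD_\epsilon B_\gamma .$$

*Proof.* For $u\in\mathcal C$, define the single-step error with offset

$$\phi_{u,t}=u_t-r_t-(\nu_t^\circ-\nu_{t-1}^\circ).$$

It belongs to the class that defines $D_\epsilon$. On every trajectory,

$$\phi_{u,t}(z_t)=(S_t-\nu^\circ_t)-(S_{t-1}-\nu^\circ_{t-1}),\qquad\sum_t\phi_{u,t}(z_t)=F_u(\tau).\tag{7}$$

Apply the second inequality of Lemma A.1 to $w(S_h(\tau_j)-\nu_h^{\pi_j})^b$, with total failure probability $\delta/4$. By (5) and Lemma A.5, for $u=u^k$,

$$\sum_{j<k}w\big(S_h(\tau_j)-\nu_h^{\pi_j}\big)^b\le CN^bB_\gamma .$$

This sum runs over all rounds, so it also bounds the sum over the data-dependent set $\mathcal J$. By (6) and Lemma A.5,

$$\sum_{j<k,\ j\in\mathcal J}w\big(\nu_h^{\pi_j}-\nu_h^\circ\big)^b\le CHN^bB_\gamma .$$

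Combining both bounds at $h=t$ and $h=t-1$ with (7) gives

$$\sum_{j<k,\ j\in\mathcal J}w\big(\phi_{u^k,t}(z_{t,j})\big)^b\le CHN^bB_\gamma .\tag{8}$$

If $|F_{\hat r_k}(\tau_k)|>2H\gamma$, then $|F_{u^k}(\tau_k)|>H\gamma$. By (7), some step $t$ has $|\phi_{u^k,t}(z_{t,k})|>\gamma$. For each $t$, Lemma A.6 and (8) allow at most $CHN^bD_\epsilon B_\gamma$ such rounds in $\mathcal J$. Summing over $t$ proves the claim. □

*Proof of Theorem 4.1.* We work on the events of Lemmas A.2 and A.7, which hold together with probability at least $1-2\delta$.

With exact feedback, a probe occurs precisely when $|F_{\hat r_k}(\tau_k)|>2H\epsilon$. Hence

$$M\le CH^2ND_\epsilon\ell,\qquad\sum_k|F_{\hat r_k}(\tau_k)|\le2\epsilon HK+2HM.$$

Lemma A.2 gives the result.

With noisy feedback, put $Q=H^2N^2D_\epsilon\ell$, so that $P_K=\kappa H\sqrt{KQ}$. If $\kappa^2Q\ge K$, the claim follows from $\mathrm{Reg}(K)\le HK$. Otherwise, choose $\gamma_0=\max\{\epsilon,\kappa\sqrt{Q/K}\}$. Every $x\in[0,2H]$ satisfies

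$$x\le2H\gamma_0+\sum_\gamma2H\gamma\,\mathbf 1\{x>2H\gamma\},$$

where the sum runs over the scales. Lemma A.7 and $m\le2\sqrt{K/Q}$ then give

$$\sum_k|F_{\hat r_k}(\tau_k)|\le2H\gamma_0K+CHQ\big(\kappa^2/\gamma_0+m\big)\le C(\epsilon HK+P_K).$$

Also $HM\le HK/m\le P_K$. Lemma A.2 completes the proof. □

## B. Proofs of Corollary 4.2 and Proposition 4.3

**Lemma B.1.** *Consider a $\gamma$-eluding sequence of length at least $5$, with $\phi_i=\phi_i^0-c_i$ and $|\phi^0_i|\le B$. Then $\gamma<4B$, and $|c_i|\le5B$ for $i\ge2$.*

*Proof.* Some $j<5$ has $|\phi_5(z^j)|\le\gamma/2$. Hence $\gamma<|\phi_5(z^5)|\le2B+\gamma/2$. The second claim follows from $|\phi_i(z^1)|\le\gamma$. □

*Proof of Corollary 4.2.* We first show that $D_\epsilon\le C(D^0)^{3/2}/\epsilon$ for $\epsilon\in[1/K,1]$. This estimate is due to Wang et al. (2023), and we include a proof in our notation.

Take a $\gamma$-eluding sequence of length at least $5$, with $\gamma\ge\epsilon$ and $\phi_i=u^i_t-r_t-c_i$. Discard its first element, so that $|c_i|\le5$ by Lemma B.1. Let $n_0=37D^0+18$, and split $[-5,5]$ into intervals of length at most $\epsilon/(4\sqrt{n_0})$.

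Suppose that $n_0$ of the offsets lie in one interval. Restrict the sequence to these indices, and let $o$ be the last one. For $i\neq o$, the function

$$u_t^i-u_t^o=\phi_i-\phi_o+c_i-c_o$$

has Euclidean norm at most $3\gamma$ on the earlier points. At most $16$ indices $i\ne o$ have $|\phi_o(z^i)|>\gamma/4$. The remaining ones, at least $37D^0+1$ in number, have $|(u^i_t-u^o_t)(z^i)|>\gamma/2$. This contradicts Lemma A.6 at scale $\gamma/2$ with $b=2$ and $B=36$. Each of the $\mathcal O(\sqrt{n_0}/\epsilon)$ intervals thus contains fewer than $n_0$ offsets, which proves the estimate.

Now apply Theorem 4.1 with $\epsilon=H(D^0)^{3/4}\sqrt{N\ell/K}\ge1/K$. If this value exceeds one, the claimed bound exceeds $HK$ and is trivial. □

*Proof of Proposition 4.3.* By the standard packing bound, there are unit vectors $\theta_1,\dots,\theta_{K+1}$ with pairwise inner products at most $1/2$. Let $\tau(v)$ have features $(v,-1/2)$ and $(-v,-1)$ at its first two steps, and fixed features afterwards. Then

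$$g(\tau(v),\tau(0);r^\theta)=\tfrac18\max\{\langle\theta,v\rangle-\tfrac12,0\}.$$

On the pair $(\tau(\theta_k),\tau(0))$, the parameter $\theta_i$ gives the answer $\frac1{16}\mathbf 1\{i=k\}$. Hence $\theta_k$ and $\theta_{K+1}$ agree on the first $k-1$ pairs and differ by $1/16$ on the $k$-th. This is an eluding sequence of length $K$.

After $k-1$ zero answers, a calibrated band at the $k$-th pair must contain both $0$ and $1/16$. Its half-width is therefore at least $1/32$. Summing the squares gives $\alpha_K^2I_K^g\ge K/32^2$. □

## C. Proof of Theorem 5.1

**The System** The state consists of blocks $x^1,\dots,x^{H-1}\in\mathbb R^{2n}$ and starts at zero. Let $\mathcal A=[-\bar a,\bar a]^{2n}$ with $\bar a=C\sqrt{\log(2n)}$, and let

$$f(s,a)=(a,Lx^1,\dots,Lx^{H-2}).$$

Let $\Pi$ be the constant policies. Induction on $h$ gives $G\le2\Lambda$. Since $\rho=\sigma=1$ and $H=\mathcal O(n)$, we have $N=\mathcal O(\Lambda n)$.

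Let $X$ be block $H-2$ of $s_{H-2}$ divided by $L^{H-3}$. Let $Y$ be block $H-1$ of $s_{H-1}$ divided by $\Lambda$. Only the first action affects these variables. Given $a_0$, we have $X\sim\mathcal N(a_0,\varsigma^2I)$ with $1\le\varsigma^2\le4/3$, and $Y-X$ is an independent $\mathcal N(0,\Lambda^{-2}I)$ vector.

**The Rewards** By Hoeffding's inequality and a union bound, for large $C_0$ there is a set $\mathcal V\subset\{\pm1\}^n$ of size $\lceil100dK\Lambda^2\rceil$ whose distinct elements satisfy $|\langle v,v'\rangle|\le n/8$. Fix distinct $v_1,\dots,v_d\in\mathcal V$.

Let $\psi$ act on each coordinate as the sign function for exact feedback, and as clipping to $[-1,1]$ for noisy feedback. For $x=(x',x'')\in\mathbb R^{2n}$, define $\Psi(x)\in\mathbb R^{dn}$ by its blocks

$$\Psi_i(x)=\max\Big\{\frac4n\langle v_i,\psi(x')\rangle-3,\ 0\Big\}\frac{\psi(x'')}{\sqrt n},\qquad i=1,\dots,d.$$

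At most one block is nonzero, because $\|v_i+v_j\|_1\le9n/8<3n/2$ for $i\ne j$. In particular $\|\Psi\|\le1$.

Let $\Theta$ consist of the vectors that equal $v/\sqrt n$ in one block, for some $v\in\mathcal V$, and vanish in the others. These are unit vectors with pairwise inner products at most $1/8$ in absolute value. For $\theta\in\Theta$ and an amplitude $\Delta\le1/4$, let

$$r^\theta_{H-2}=\tfrac12+\Delta\langle\theta,\Psi(X)\rangle,\qquad r^\theta_{H-1}=\tfrac12-\Delta\langle\theta,\Psi(Y)\rangle+\Delta\mathbf 1\{\Psi(Y)=\theta\}.$$

All other rewards are zero. Then $\log|\mathcal R|=\mathcal O(n)$, and the return is $1+\Delta Z_\theta$, where

$$Z_\theta=\langle\theta,\Psi(X)-\Psi(Y)\rangle+\mathbf 1\{\Psi(Y)=\theta\}\in[-2,3].$$

If $\theta$ equals $v/\sqrt n$ in block $i$, the action $\bar a\,(v_i,v)$ gives $\Psi(X)=\Psi(Y)=\theta$ with probability at least $0.99$. The optimal value is therefore at least $1+0.97\Delta$. The expected return is a continuous function of $a_0$ alone. Hence $\Pi$ contains a policy that is optimal among all policies, and no episode has negative regret.

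**The Single-Step Dimension** Linear functions on $\mathbb R^{d'}$, with features and coefficients bounded by constants, have eluder dimension $\mathcal O(d'\log(2/\epsilon))$ (Russo & Van Roy, 2013). Together with Lemma B.1, this settles every step except $H-1$.

At that step, let $\theta^*$ be the true parameter and divide by $\Delta$, which only increases the scale. As functions of $y=\Psi(Y)$, the elements of an eluding sequence $(y^i,\phi_i)$ are

$$\phi_i(y)=l_i(y)+\mathbf 1\{y=\theta_i\},\qquad l_i(y)=\langle\theta^*-\theta_i,y\rangle-\mathbf 1\{y=\theta^*\}-c_i .$$

Assume that the length is at least $5$, and discard the first element. Lemma B.1 gives $\gamma<12$ and $|c_i|\le15$. The $l_i$ thus belong to a bounded linear class of dimension $dn+2$. We count two types of index.

*Indices with $y^i\ne\theta_i$.* Color each distinct vector among the $y^i$ and $\theta_i$ red or blue, independently and uniformly. Keep $i$ if $y^i$ is red and $\theta_i$ is blue. Some coloring keeps at least a quarter of these indices. For kept $i,j$ we have $\phi_i(y^j)=l_i(y^j)$, so the kept indices form an eluding sequence for the linear class. There are therefore $\mathcal O(dn\log(2/\epsilon))$ indices of this type.

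*Indices with $y^i=\theta_i$.* The points of an eluding sequence are distinct, so these $\theta_i$ are distinct. They also differ from $\theta^*$, since only the first function of an eluding sequence can be constant. For indices $j<i$ of this type,

$$\sum_jl_i(y^j)^2\le144,\qquad l_i(y^j)-l_i(y^i)\ge1-\tfrac38 .$$

Once $i$ has $144\cdot64$ predecessors of this type, one of them satisfies $|l_i(y^j)|\le1/8$, and so $|l_i(y^i)|\ge1/2$. Lemma A.6 at scale $1/4$, with $b=2$, bounds the number of such indices by $\mathcal O(dn)$.

Hence $D_\epsilon=\mathcal O(dn\log(2/\epsilon))$.

**Regret with Exact Feedback** Take $\Delta=1/4$, and draw $\theta$ uniformly from $\Theta$. Let $\mathbb P_0$ be the law of the interaction when every return equals $1$. Under $\mathbb P_0$, the interaction is independent of $\theta$.

Each coordinate of $X$ has density at most $1/2$. Hence, for any action,

$$\mathbb P(\psi(X)\ne\psi(Y))\le\sum_{j=1}^{2n}\mathbb P(|X_j|\le|Y_j-X_j|)\le2n/\Lambda .$$

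The vector $\Psi(X)-\Psi(Y)$ has at most two nonzero blocks. In each episode, therefore,

$$\mathbb P_0(Z_\theta\ne0)\le\frac{4n}{d\Lambda}+\frac1{|\Theta|}.$$

Let $K'=\min\{K,\lfloor d\Lambda/(40n)\rfloor\}$. With probability at least $0.89$, $Z_\theta=0$ in all of the first $K'$ episodes. The same holds under $r^\theta$, because the two interactions can be coupled to agree until the first nonzero $Z_\theta$. The expected regret, averaged over $\theta$, is at least $\Delta K'(0.97-3\cdot0.11)$.

**Regret with Noisy Feedback** Take the identity link and $\mathcal N(0,\kappa^2)$ label noise, and define $\mathbb P_0$ as before. Each $\Psi_i$ is now $5/\sqrt n$-Lipschitz. For every trajectory,

$$\frac1{|\Theta|}\sum_\theta Z_\theta^2\le\frac{100}{dn}\|X-Y\|^2+\frac2{|\Theta|}.$$

Let $\Xi$ be the $\mathbb P_0$-expectation of the maximum of the left side over the $K$ episodes. The vectors $\Lambda(Y-X)$ are standard Gaussian in $\mathbb R^{2n}$, and $\log K\le n$. Hence $\Xi\le C/(d\Lambda^2)$, with $C$ independent of $C_0$. For large $C_0$, this gives $\sqrt\Xi\le1/4$.

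Let $\mathbb P_\theta$ be the law of the interaction under $r^\theta$. Each comparison involves two of the collected trajectories. However they are selected, the chain rule gives

$$\frac1{|\Theta|}\sum_\theta\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le\frac{2K\Delta^2\,\Xi}{\kappa^2}.$$

Choose $\Delta=\min\{1/4,\ c'\kappa\Lambda\sqrt{d/K}\}$ with a small universal $c'$. By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_\theta$ is at most $1/20$.

The range of $Z_\theta$ has length at most $5$. Its mean under $\mathbb P_\theta$, averaged over $\theta$ and over the episodes, is therefore at most $\sqrt\Xi+5/20\le1/2$. The average regret is at least $0.47\,K\Delta$, which proves the theorem. □
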